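# Average Precision from Few Positive and Many Negative Examples

Claude

*Autonomous unpublished manuscript*

## Abstract

Margin bounds say little about a rare class until it has of the order of $1/\Gamma^2$ training examples, where $\Gamma$ is the sum of the positive and negative margins. We determine how well such a class can be ranked with fewer. The classes are linearly separable distributions on the unit ball of a Hilbert space. Performance is worst-case expected average precision, in the limit where the prevalence $\pi$ of the positive class tends to zero.

When $1/\Gamma^2$ is an integer and negative examples are unlimited, we find the minimax value exactly for every number $m$ of positive examples. For $m<1/\Gamma^2$ it is $1-(1-\Gamma^2)^m$. For fixed $m$ and $\Gamma$, a non-linear algorithm attains it with polynomially many negatives in $1/\pi$. Linear rankers have a sharp threshold, which we locate for every $m$ and which lies asymptotically at $m=1/(4\Gamma^2)$. Below it their worst-case average precision tends to zero, however many negatives they see. Finally, we show that the degree of the polynomial must grow at least like $1/(m\Gamma^2)$.

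## 1. Introduction

In document categorisation a topic often has a handful of relevant training documents and thousands of irrelevant ones, and the learner is judged by the ranking it produces. Li et al. (2002) designed the perceptron algorithm with uneven margins (PAUM) for this situation. They extended Novikoff's theorem to it and compared its average precision with that of the support vector machine (SVM), on topics with as few as one relevant training document. Their theorem concerns updates and margins. It leaves open what average precision can be guaranteed for such topics, and whether a hyperplane is the right way to obtain it.

Later theory mostly addresses larger samples. The error of the SVM is known to be optimal up to constants (Hanneke and Kontorovich 2021), but the bound is vacuous when examples are fewer than the inverse squared margin. Cao et al. (2019) and Cortes et al. (2025) choose uneven margins by optimising upper bounds which are likewise vacuous for very small classes. Aghbalou et al. (2023) and Kalan and Kpotufe (2024) give rates of convergence for imbalanced and Neyman–Pearson classification. Lyu et al. (2025) obtain exact asymptotics for Gaussian classes.

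The closest setting to ours is that of Owen (2007) and Glasserman and Li (2021), who fix the positive sample, let the negative sample grow, and identify the limits of particular linear classifiers. We ask for the best distribution-free guarantee of any algorithm in this regime.

Surprisingly, the question has an exact answer. With enough negatives, learning a class separated by a gap $\Gamma=1/\sqrt{k}$ is exactly as hard as collecting $k$ coupons. In particular, one positive example guarantees an average precision of about $\Gamma^2$, however rare the class. The algorithm is non-linear, and it has to be: below an explicit threshold, the worst-case average precision of every linear ranker vanishes with the prevalence. This includes the SVM and the PAUM with any margin parameters. The extra negatives are also necessary, in contrast with settings where discarding majority examples is minimax optimal (Chatterji et al. 2022).

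Section 2 describes the algorithm and states the three theorems. Section 3 compares their consequences numerically. The proofs are in the appendices.

## 2. Ranking by Residuals

We identify documents with feature vectors in the unit ball of $\ell_2$, so that the dimension is unrestricted. A *problem with gap* $\Gamma\in(0,1]$ is a pair of distributions $(P_+,P_-)$ on this ball for which some unit vector $w$ and some $\theta\in\mathbb R$ satisfy

$$\langle w,x\rangle\ge\theta+\Gamma\quad P_+\text{-a.s.},\qquad \langle w,x\rangle\le\theta\quad P_-\text{-a.s.}\tag{2.1}$$

In the notation of Li et al. (2002), $\Gamma=\gamma_{+1}+\gamma_{-1}$.

A learner, possibly randomised, receives independent examples $x_1,\dots,x_m\sim P_+$ and $u_1,\dots,u_n\sim P_-$, where $m,n\ge1$. It returns a scoring function $f$. At prevalence $\pi\in(0,1)$, the *average precision* of $f$ is

$$\mathrm{AP}(f):=\mathbb E_{x\sim P_+}\left[\frac{\pi P_+(f\ge f(x))}{\pi P_+(f\ge f(x))+(1-\pi)P_-(f\ge f(x))}\right].$$

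A constant function scores $\pi$, and $\langle w,\cdot\rangle$ scores 1. We study

$$A(m,n,\Gamma,\pi):=\sup_{\text{learners}}\ \inf_{\text{problems with gap }\Gamma}\ \mathbb E\,\mathrm{AP}(f).$$

We write $A_{\rm lin}$ for the same quantity when the learner must return $f=\langle v,\cdot\rangle$. A bias would not change the ranking. Both quantities are non-decreasing in $n$, and $n=\infty$ denotes the supremum over finite $n$.

Algorithm 1 first uses the negatives alone to build a tree of *centres*, each an average of negative examples. A document descends the tree while it can move appreciably closer to a centre. Its *residual* $r(x)$ is the difference between the document and its last centre. A document is retrieved if its residual is unusually long or is correlated with the residual of a positive example.

---

**Algorithm 1** Residual ranking $(\delta,\epsilon_0)$

**Require:** Positive examples $x_1,\dots,x_m$ and negative examples $u_1,\dots,u_n$

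**Require:** Two parameters $\delta,\epsilon_0\in(0,1]$

1. Set $\eta=\delta^2/48$, $j=\lceil1/\eta\rceil$ and $\alpha=\epsilon_0\eta^2/40$. Say that $a'$ *improves on $a$ for $x$* if $\|x-a'\|^2\le\|x-a\|^2-\eta$.
2. Create a root with centre $u_1$ and index set $\{1,\dots,n\}$.
3. **For** each node, including newly created ones, with centre $a$ and index set $S$:
   - Set $L=S$.
   - **While** some average $a'$ of $j$ negatives (repetitions allowed) improves on $a$ for at least $\alpha|S|$ of the $u_i$ with $i\in L$: append a child with centre $a'$, and move all these indices from $L$ to the child.
4. To compute $r(x)$, start at the root. Repeatedly pass to the first child whose centre improves on the current centre for $x$. If $a$ is the last centre, set $r(x)=x-a$.
5. **Return** the indicator function of
$$H:=\Big\{x:\ \|r(x)\|^2>1+\delta\ \text{ or }\ \max_{i\le m}\langle r(x_i),r(x)\rangle>\delta\Big\}.$$

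---

The recursive extraction and recentring of dense clusters is adapted from the data-dependent hashing of Andoni and Razenshteyn (2015). Describing an example by its contrast with a pool of negatives is familiar in image retrieval (Zepeda and Pérez 2015).

*Remark.* The algorithm needs only inner products, so it can be used with kernels. Building the tree takes $n^{O(1/\delta^2)}$ operations.

### 2.1. The Minimax Average Precision

Let

$$U_m(k):=\max\Big\{\sum_{i=1}^kp_i(1-p_i)^m:\ p_i\ge0,\ \sum_{i=1}^kp_i=1\Big\}.$$

This is the largest expected unseen mass after $m$ draws from a distribution on $k$ points, a quantity studied by Berend and Kontorovich (2012).

**Theorem 2.1.** *There is an absolute constant $C$ such that the following hold for all positive integers $m,k$, all $\Gamma\in(0,1]$ and all $\pi,\epsilon\in(0,1)$.*

1. *Suppose $0<\delta<\Gamma^2-1/(k+\frac14)$ and $n\ge\big(2m/(\pi\epsilon\delta)\big)^{C/\delta^2}$. On every problem with gap $\Gamma$, Algorithm 1 with $\epsilon_0=\pi\epsilon/(m+2)$ satisfies*
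$$\mathbb E\,\mathrm{AP}\ge1-U_m(k)-\epsilon .$$
2. *If $k\le1/\Gamma^2$, then $A(m,n,\Gamma,\pi)\le1-U_m(k)+2\sqrt\pi$ for every $n$.*

*In particular, if $k=1/\Gamma^2$ is an integer, then*
$$\lim_{\pi\to0}A(m,\infty,\Gamma,\pi)=1-U_m(k).\tag{2.2}$$

The proof is in Appendix A and rests on two facts. First, no direction is correlated with more than a tiny fraction of the negative residuals, so false alarms are rare whatever the positive examples are. Second, all centres lie on the negative side of (2.1), so every positive residual has a component of at least $\Gamma$ along $w$. At most about $1/\Gamma^2$ such vectors can be mutually uncorrelated, and the positive class therefore behaves like a union of that many clusters.

The right-hand side of (2.2) is easy to evaluate. The function $p(1-p)^m$ is concave up to its maximum at $p=1/(m+1)$ and decreases afterwards. For $m<k$ it therefore lies below its tangent at $1/k$, which gives

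$$U_m(k)=(1-1/k)^m.$$

For $m\ge k$, $U_m(k)$ lies between $k-1$ and $k$ times the maximum value $m^m/(m+1)^{m+1}$.

When $1/\Gamma^2$ is not an integer, the two parts of the theorem apply with the neighbouring integers. Thus, if after $n\to\infty$ and $\pi\to0$ we let $\Gamma\to0$ with $m\Gamma^2\to\lambda$, the minimax average precision tends to

$$1-e^{-\lambda}\quad(\lambda\le1),\qquad\qquad 1-\frac1{e\lambda}\quad(\lambda\ge1).$$

### 2.2. A Sharp Threshold for Linear Rankers

Let $s\in(0,1)$ be the unique solution of the first equation below, and define $\Gamma_m$ by the second:

$$ms(1+s)=(1-s)^2,\qquad \Gamma_m:=\tfrac12(1+s)\sqrt s.\tag{2.3}$$

Then $\Gamma_1^2=4/27$, and $4m\Gamma_m^2=(1-s)^2(1+s)\to1$ as $m\to\infty$.

**Theorem 2.2.** *Fix $m\ge1$ and $\Gamma\in(0,1]$.*

1. *If $\Gamma>\Gamma_m$, then with $g:=(\Gamma^2-\Gamma_m^2)/2$, for all $n$ and $\pi$,*
$$A_{\rm lin}(m,n,\Gamma,\pi)\ge\frac g{32}\left(1+\frac{5120}{g^3\pi n}\right)^{-1}.$$
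*This is bounded away from zero when $n\ge1/\pi$.*
2. *If $\Gamma<\Gamma_m$, then $\lim_{\pi\to0}A_{\rm lin}(m,\infty,\Gamma,\pi)=0$.*

The proof is in Appendix B. The learner in part 1 shrinks the mean $\bar x$ of the positives to $z=(1-s)\bar x$. It finds the point $p$ nearest to $z$ in the convex hull of the negatives and ranks by $\langle z-p,\cdot\rangle$. This rule combines the centroid of Rocchio (1971) with the attention to the highest-ranked negative of Li et al. (2014).

Part 2 holds even if the learner knows $P_-$ exactly. A perfect linear ranking exists, yet below the threshold only a non-linear ranking can guarantee an average precision that does not vanish with $\pi$.

### 2.3. The Number of Negative Examples

A random training sample containing $m$ positives has about $m/\pi$ negatives. Theorem 2.1 asks for a higher power of $1/\pi$. When $m\Gamma^2$ is small, this cannot be avoided.

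**Theorem 2.3.** *Fix $m\ge1$, $\Gamma\in(0,1]$ and $\beta\ge1$. Suppose that, for some positive integer $k$,*
$$\Gamma<\frac{1-\beta\varphi}{\sqrt k},\qquad\text{where }\ \varphi:=1-(1-1/k)^m.\tag{2.4}$$
*If $n=O(\pi^{-\beta})$, then $A(m,n,\Gamma,\pi)\to0$ as $\pi\to0$.*

The proof is in Appendix C. Two choices of $k$ are informative.

First, take $k=\lceil3\beta m\rceil<4\beta m$. Since $\varphi\le m/k$, condition (2.4) holds whenever $\beta\le1/(9m\Gamma^2)$. In the other direction, Theorem 2.1 applies with $k=\lceil2/\Gamma^2\rceil$ and $\delta=\Gamma^2/2$. For a single positive example, the exponent needed for non-vanishing average precision is therefore at least of order $\Gamma^{-2}$ and at most of order $\Gamma^{-4}$.

Second, take $\beta=1$ and $k=2m+1$. Then (2.4) holds whenever $\Gamma^2\le1/(e(2m+1))$. With the natural number of negatives, the rule of Theorem 2.2 thus needs, asymptotically, at most $e/2$ times as many positives as any learner. For $m=1$, condition (2.4) reads $\Gamma^2<4/27$, so in this case the rule attains the exact threshold among all learners.

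## 3. A Numerical Comparison

Table 1 evaluates the three theorems at $\Gamma=0.1$. Its entries are worst-case guarantees, not experimental results.

| $m$ | Any ranker, $n=\infty$ | Linear ranker, $n=\infty$ | Any ranker, $n=\lceil m/\pi\rceil$ |
|---|---|---|---|
| 1 | 0.010 | 0 | 0 |
| 10 | 0.096 | 0 | 0 |
| 18 | 0.165 | 0 | 0 |
| 24 | 0.214 | 0 | open |
| 25 | 0.222 | positive | positive |
| 50 | 0.395 | positive | positive |
| 99 | 0.630 | positive | positive |

*Table 1.* Minimax average precision as $\pi\to0$. "Positive" means bounded away from zero.

Up to 18 positive examples, a non-linear ranker and a surplus of negatives are both necessary for a non-zero guarantee. From 25 onwards neither is.

## 4. Conclusions

For separable classes with integer $1/\Gamma^2$, we have found the limiting minimax average precision of a rare class at every positive sample size, given enough negatives. We have also located the exact threshold below which linear rankers fail. In the worst case, no choice of uneven margins helps below this threshold, whereas comparing residuals is useful from the first positive example.

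Three questions remain open. The first is the threshold for non-linear rankers when $n$ is of order $1/\pi$ and $m\ge2$. We have placed it asymptotically between $m\Gamma^2=1/(2e)$ and $m\Gamma^2=1/4$. The second is the best exponent in the number of negatives. Ours is far too large for Algorithm 1 to be practical as stated. The third is the effect of mislabelled negatives, which our analysis does not allow.

## A. Proof of Theorem 2.1

We use two elementary facts throughout the appendices. For every distribution $Q$, function $f$ and $t\in(0,1]$,

$$Q\{x:\ Q(f\ge f(x))\le t\}\le t.\tag{A.1}$$

Moreover, the precision at $x$ is at most $\pi/t$ whenever $P_-(f\ge f(x))\ge t$. Hence

$$\mathrm{AP}(f)\le P_+\{x:\ P_-(f\ge f(x))\le t\}+\pi/t.\tag{A.2}$$

**Lemma A.1.** *There is an absolute constant $C'$ with the following property. Let $P_-$ be any distribution on the unit ball, and let $n\ge(2/(\epsilon_0\delta))^{C'/\delta^2}$. With probability at least $1-\epsilon_0$, the residual map of Algorithm 1 satisfies*
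$$P_-(\|r\|^2>1+\delta)\le\epsilon_0,\qquad \sup_{\|v\|\le2}P_-(\langle v,r\rangle>\delta)\le\epsilon_0 .$$

*Proof.* **Size of the tree.** Every node has a non-empty index set and at most $1/\alpha$ children. The squared distance from an example to its centre starts at no more than 4 and falls by at least $\eta$ per level. So the depth is at most $4/\eta$, there are at most $5/\eta$ levels, and there are at most $N_0:=\lceil2\alpha^{-4/\eta}\rceil$ nodes.

**The training sample.** Consider a node with centre $a$, index set $S$ and final leftover set $L$. The examples indexed by $L$ are exactly those whose descent ends at this node. For $\|v\|\le2$ let

$$I:=\{i\in L:\ \langle v,u_i-a\rangle>\delta/2\}.$$

If $I$ is non-empty, the mean $\mu_I$ of these examples satisfies $\|\mu_I-a\|^2\ge\delta^2/16=3\eta$. The average of $j$ independent uniform draws from them has expected squared distance at most $1/j\le\eta$ from $\mu_I$. Hence some such average $a'$ has $\|a'-\mu_I\|^2\le\eta$, and

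$$\frac1{|I|}\sum_{i\in I}\big(\|u_i-a\|^2-\|u_i-a'\|^2\big)=\|\mu_I-a\|^2-\|\mu_I-a'\|^2\ge2\eta .$$

Each summand is at most 4, so at least $\eta|I|/4$ summands are at least $\eta$. Since the while loop has ended, $|I|<4\alpha|S|/\eta$.

The index sets on one level are disjoint. Summing over the nodes gives

$$|\{i:\ \langle v,r(u_i)\rangle>\delta/2\}|\le20\alpha n/\eta^2=\epsilon_0n/2,\tag{A.3}$$

even if a different $v$ is used at each node. If $r=x-a$ and $\|r\|^2>1+\delta$, then $\|a+r\|\le1$ forces $\langle-a,r\rangle>\delta/2$. So at most $\epsilon_0n/2$ examples have $\|r(u_i)\|^2>1+\delta$.

**New examples.** We combine a sample compression argument with a margin bound. The map $r$ is specified by an ordered tree with at most $N_0$ nodes and by $j$ sample indices per node. There are at most $(4n^j)^{N_0}$ such specifications.

Fix one and condition on the examples it names. The other $n'\ge n-jN_0$ examples are independent draws from $P_-$. Let $\psi$ equal 0 below $\delta/2$, equal 1 above $\delta$, and be linear in between. Since $\|r\|\le2$, the standard Rademacher bound for a Lipschitz function of a linear class (Mohri et al. 2018) gives, with probability at least $1-\tau$,

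$$\sup_{\|v\|\le2}\Big(\mathbb E\,\psi(\langle v,r\rangle)-\widehat{\mathbb E}\,\psi(\langle v,r\rangle)\Big)\le\frac{16}{\delta\sqrt{n'}}+\sqrt{\frac{\ln(1/\tau)}{2n'}}.\tag{A.4}$$

Here $\widehat{\mathbb E}$ averages over those $n'$ examples. By Hoeffding's inequality, the same deviation bound holds with probability at least $1-\tau$ for the indicator of $\|r\|^2>1+\delta$.

Take $\tau=\epsilon_0/(2(4n^j)^{N_0})$ and apply the union bound. We have $N_0=(2/(\epsilon_0\delta))^{O(1/\delta^2)}$. For large enough $C'$ it follows that $n'\ge3n/4$ and that the right-hand side of (A.4) is at most $\epsilon_0/3$. For the tree actually built, all the empirical averages are at most $2\epsilon_0/3$ by (A.3). This proves both claims. □

**Lemma A.2.** *Suppose (2.1) holds and $0<\delta<\Gamma^2-1/(k+\frac14)$. For almost every negative sample, the expectation of $P_+(H)$ over the positive sample is at least $1-U_m(k)$.*

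*Proof.* Fix the negative sample, and hence $r$. Let $X$ be the set of points of the unit ball with $\langle w,x\rangle\ge\theta+\Gamma$. All centres are averages of negatives, so $\langle w,r(x)\rangle\ge\Gamma$ on $X$. Call $x$ *short* if $\|r(x)\|^2\le1+\delta$, and put

$$N(x):=\{x'\in X:\ \langle r(x),r(x')\rangle>\delta\}.$$

A point which is not short always lies in $H$. A short point $x$ is missed with probability $(1-P_+(N(x)))^m$.

We follow the greedy proof of the Caro–Wei bound on independent sets (Wei 1981). Fix $\zeta>0$ and let $Y_1=X$. While $Y_i$ contains a short point, choose a short $z_i\in Y_i$ for which $P_+(N(z_i)\cap Y_i)$ is within $\zeta$ of its infimum over such points. Put

$$C_i:=N(z_i)\cap Y_i,\qquad p_i:=P_+(C_i),\qquad Y_{i+1}:=Y_i\setminus C_i .$$

We claim that if $k$ steps are performed, then $Y_{k+1}$ is empty. Otherwise take $x\in Y_{k+1}$. The residuals of $z_1,\dots,z_k,x$ have pairwise inner products at most $\delta$, and $\|r(x)\|\le2$. The vector $y=\sum_ir(z_i)+r(x)/4$ therefore satisfies

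$$(k+\tfrac14)^2\Gamma^2\le\|y\|^2\le k(1+\delta)+\tfrac14+k(k-1)\delta+\tfrac12k\delta\le(k+\tfrac14)+(k+\tfrac14)^2\delta .$$

This contradicts the choice of $\delta$.

Thus either there are $k$ numbers $p_i$ and they sum to one, or there are fewer and they can be completed to a probability vector of length $k$. Every short $x\in X$ lies in some $C_i$, and then $P_+(N(x))\ge p_i-\zeta$. The expected missed mass is consequently at most

$$\sum_ip_i\big((1-p_i)^m+m\zeta\big)\le U_m(k)+m\zeta .$$

Let $\zeta\to0$. □

*Proof of Theorem 2.1.*

1. Apply Lemma A.1 with $v=r(x_1),\dots,r(x_m)$. Its sample size condition holds for $C=3C'$, and it gives $\mathbb E\,P_-(H)\le(m+2)\epsilon_0=\pi\epsilon$. Counting only the positives in $H$,
$$\mathrm{AP}(\mathbb I_H)\ge\frac{P_+(H)^2}{P_+(H)+P_-(H)/\pi}\ge P_+(H)-\frac{P_-(H)}\pi ,$$
where $0/0$ is read as 0. Take expectations and use Lemma A.2.

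2. We use a construction in the style of Ehrenfeucht et al. (1989). Let $p$ attain $U_m(k)$ and let $e_1,\dots,e_N$ be orthonormal. Choose distinct indices $i_1,\dots,i_k$ uniformly at random. Let $P_+$ put mass $p_l$ on $e_{i_l}$, and let $P_-$ be uniform on the other $N-k$ vectors. The vector $w=k^{-1/2}\sum_le_{i_l}$ gives a gap of $1/\sqrt k\ge\Gamma$.

   Condition on the sample, on the values of $l$ that generated the positives, and on the learner's randomness. If $l$ was not drawn, then $i_l$ is uniform on the indices absent from the sample, of which there are at least $N-m-n$. The event $P_-(f\ge f(e_{i_l}))\le t$ requires that at most $tN+k$ of these indices score as highly as $i_l$. By (A.1) and (A.2),
$$\mathbb E\,\mathrm{AP}\le1-U_m(k)+\frac{tN+k}{N-m-n}+\frac\pi t .$$
Take $t=\sqrt\pi$ and let $N\to\infty$.

Finally, if $\Gamma^2=1/k$, then $\delta=1/(6k^2)$ is admissible in part 1, and (2.2) follows. □

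## B. Proof of Theorem 2.2

*Proof of part 1.* Let $z=(1-s)\bar x$, let $p$ be its projection onto the convex hull of the negatives, and let $v=z-p$. Put

$$H:=\{x:\ \langle v,x-p\rangle>g/2\}.$$

**Recall.** Let $\mu$ be the mean of $P_+$, and write

$$\xi=\bar x-\mu,\qquad q=p-\mathbb Ep,\qquad y=\mu-\mathbb Ep.$$

By (2.1), $\|y\|\ge\Gamma$. Also $\mathbb E\|\xi\|^2\le(1-\|\mu\|^2)/m$. We have $v=(y-s\mu)+((1-s)\xi-q)$ and $\mu-p=y-q$. For an independent $x\sim P_+$ it follows that

$$\begin{aligned}
\mathbb E\langle v,x-p\rangle&=\|y\|^2-s\langle\mu,y\rangle+\mathbb E\big[\|q\|^2-(1-s)\langle\xi,q\rangle\big]\\
&\ge\|y\|^2-s\|\mu\|\|y\|-\frac{(1-s)^2}{4m}(1-\|\mu\|^2)\\
&=\|y\|^2-s\|\mu\|\|y\|+\frac{s(1+s)}4\|\mu\|^2-\frac{s(1+s)}4\\
&\ge\frac{\|y\|^2-\Gamma_m^2}{1+s}\ \ge\ g .
\end{aligned}$$

The second line minimises over $q$, the third uses (2.3), and the fourth minimises over $\|\mu\|$. Since $\langle v,x-p\rangle\le4$, we obtain $\mathbb E\,P_+(H)\ge g/8$.

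**False alarms.** We use a leave-one-out argument in the manner of Vapnik and Chapelle (2000). Fix $z$, put $\epsilon=g/2$, and take $n+1$ negatives. Let $p^*=\sum_i\alpha_iu_i$ be the projection of $z$ onto their hull, written as a convex combination. Let $p^i$ be the projection when $u_i$ is omitted.

Suppose $\langle z-p^i,u_i-p^i\rangle>\epsilon$. Moving $p^i$ a fraction $\epsilon/4$ of the way towards $u_i$ shows that

$$\|z-p^*\|^2\le\|z-p^i\|^2-\epsilon^2/4 .$$

If $\alpha_i<1$, the point $p^*+\frac{\alpha_i}{1-\alpha_i}(p^*-u_i)$ lies in the hull of the other negatives. Optimality of $p^*$ gives $\alpha_i\langle z-p^*,u_i-p^*\rangle=0$, so

$$\|z-p^i\|^2\le\|z-p^*\|^2+4\alpha_i^2/(1-\alpha_i)^2 .$$

Together these imply $\alpha_i\ge\epsilon/5$, which also holds if $\alpha_i=1$. There are thus at most $5/\epsilon$ such indices. By exchangeability, $\mathbb E\,P_-(H)\le10/(gn)$.

**Precision.** The set $H$ is an upper level set of $f=\langle v,\cdot\rangle$. By (A.1), for $t\in(0,1]$,

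$$\mathrm{AP}(f)\ge(P_+(H)-t)_+\,\frac{\pi t}{\pi t+P_-(H)} .$$

Take $t=g/16$, so that the first factor has expectation at least $g/16$. By Markov's inequality, $P_-(H)\le320/(g^2n)$ outside an event of probability at most $g/32$. Discarding that event leaves an expectation of at least $g/32$ for the first factor, and the stated bound follows. □

*Proof of part 2.* Put $b=\sqrt s$ and $\kappa=(1-s)/2$. By (2.3),

$$\kappa=\frac{ms}{1-s+ms},\qquad \Gamma_m=b(1-\kappa).$$

Since $\Gamma<\Gamma_m$, we can choose $c\in(\kappa,1)$ and $b'\in(b,1)$ with $b-cb'\ge\Gamma$. Fix $\epsilon>0$ with $2\epsilon<(c-\kappa)b/2$.

**The problem.** Let $\sigma$ be the uniform distribution on the unit sphere of $\mathbb R^d$, and draw $w\sim\sigma$. Let $q_d$ be the measure of the cap $\{x:\langle w,x\rangle\ge b\}$. Independently of $w$, let $Z$ be a Poisson process on the sphere with intensity $(M/q_d)\sigma$. Let $Z_+$ be its points in the cap. Their number $J$ is Poisson with mean $M$.

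Let $P_+$ be uniform on $Z_+$. Let $P_-$ be uniform on

$$\mathcal N:=cZ\ \cup\ cb\,\mathcal E,$$

where $\mathcal E$ is a fixed finite $\frac12$-net of the sphere. Thus each positive has a shrunken copy among the negatives, hidden among the copies of many unrelated points.

Below, "with high probability" refers to letting $d\to\infty$ and then $M\to\infty$. All estimates are uniform over learners and over $n$.

A coordinate on the sphere has density proportional to $(1-t^2)^{(d-3)/2}$. Hence the cap at any fixed level above $b$ has measure $o(q_d)$. With high probability, therefore, $J\ge1$ and $\langle w,z\rangle\le b'$ for all $z\in Z$, so that the problem has gap $\Gamma$.

The components orthogonal to $w$ of independent points $z,z'$ of the cap have independent uniform directions. Consequently, in probability as $d\to\infty$,

$$\langle w,z\rangle\to b,\qquad\langle z,z'\rangle\to s.\tag{B.1}$$

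Give the learner all of $Z$, from which it can simulate any negative sample, and let $v$ be its output. We show that, with high probability, some point of $\mathcal N$ scores at least as highly as a new positive $x$. This is trivial if $v=0$, so assume $\|v\|=1$.

**The score of a new positive.** By (B.1), the Gram matrix of the vectors $z-bw$, $z\in Z_+$, tends to $(1-s)I$. With high probability its norm is at most one. In that case at most $1/\epsilon^2$ points of $Z_+$ have $\langle v,z-bw\rangle>\epsilon$, whatever $v$ is. Since $x$ is uniform on $Z_+$ and $J\to\infty$ in probability with $M$, with high probability

$$\langle v,x\rangle\le b\langle v,w\rangle+\epsilon.\tag{B.2}$$

**What the learner knows about $w$.** Consider a second experiment. Draw $w$, draw $x_1,\dots,x_m$ independently from its cap, and form $Z$ by adding these points to an independent Poisson process of the same intensity as before.

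In the original experiment the training positives are distinct with probability tending to one as $M\to\infty$. The cap then contains $J-m$ further independent points. In the second experiment it contains a Poisson($M$) number of them. Outside the cap the experiments agree. The total variation distance between $J-m$ and $J$ tends to zero as $M\to\infty$. Hence so does the distance between the two laws of $(w,x_1,\dots,x_m,Z)$, uniformly in $d$.

In the second experiment, write $w=w_\parallel+w_\perp$ relative to the span of $x_1,\dots,x_m$. Given all that the learner sees, $w_\perp$ is rotationally symmetric in the orthogonal complement, so $\mathbb E\langle v,w_\perp\rangle^2\le1/(d-m)$. By (B.1), the Gram matrix of the $x_i$ tends to $(1-s)I+s\mathbf 1\mathbf 1^\top$, and $\langle w,x_i\rangle\to b$. Therefore

$$\Big\|w_\parallel-\frac b{1-s+ms}\sum_ix_i\Big\|\to0$$

in probability, that is, $\|bw_\parallel-\kappa\bar x\|\to0$. In both experiments, then, with high probability

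$$b\langle v,w\rangle\le\kappa\langle v,\bar x\rangle+\epsilon.\tag{B.3}$$

**Conclusion.** Let $h=\max_{u\in\mathcal N}\langle v,u\rangle$. The points $cx_i$ belong to $\mathcal N$, so $h\ge c\langle v,\bar x\rangle$. The net gives $h\ge cb/2$. By (B.2), (B.3) and the choice of $\epsilon$,

$$\langle v,x\rangle\le(\kappa/c)h+2\epsilon<h .$$

The precision at $x$ is then at most $\pi|\mathcal N|$.

Given $\zeta\in(0,1)$, fix $M$ and $d$ so that, with probability at least $1-\zeta$, the problem has gap $\Gamma$ and this bound on the precision holds. Conditioning on the problem having gap $\Gamma$ yields

$$A_{\rm lin}(m,\infty,\Gamma,\pi)\le\frac{\zeta+\pi\,\mathbb E|\mathcal N|}{1-\zeta}.$$

The expectation is finite and does not depend on $\pi$. Let $\pi\to0$ and then $\zeta\to0$. □

## C. Proof of Theorem 2.3

*Proof.* By (2.4) we can choose $\vartheta<1$ and $\varphi'>\varphi$ with $\beta\varphi'<\vartheta$ and $(1-\vartheta)/\sqrt k\ge\Gamma$. Then choose $a$ and $a'$ with

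$$\beta/\vartheta<a<1/\varphi',\qquad a\varphi'<a'<1 .$$

Fix a positive integer $B$, and put $N=\lceil\pi^{-a/B}\rceil$ and $t=\pi^{a'}$. Asymptotic notation refers to $\pi\to0$ with $B$ fixed.

**The problem.** A document is a word $x\in\{1,\dots,N\}^B$, represented by the unit vector $B^{-1/2}\sum_le_{l,x_l}$, where the $e_{l,i}$ are orthonormal. Choose independent uniform $k$-element subsets $S_1,\dots,S_B$ of the alphabet. Position $l$ of a word is a *hit* if $x_l\in S_l$.

Let $P_+$ be uniform on $S_1\times\dots\times S_B$. Let $\sigma$ be uniform on all words, and let $P_-$ be $\sigma$ conditioned on having at most $\vartheta B$ hits. The unit vector

$$w=(Bk)^{-1/2}\sum_l\sum_{i\in S_l}e_{l,i}$$

scores a word by its number of hits divided by $B\sqrt k$. The gap is therefore at least $(1-\vartheta)/\sqrt k\ge\Gamma$.

**The negatives are uninformative.** The event removed by the conditioning has probability

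$$\sigma(\text{more than }\vartheta B\text{ hits})\le2^B(k/N)^{\vartheta B}=O(\pi^{a\vartheta})=o(\pi^\beta).\tag{C.1}$$

At a cost of $o(1)$ in expected average precision, we may therefore give the learner $n$ draws from $\sigma$ in place of its negatives. These are independent of the sets $S_l$.

Let $f$ be its output, and put $H=\{x:\sigma(f\ge f(x))\le2t\}$. By (A.1), $\sigma(H)\le2t$. For small $\pi$, (C.1) shows that $P_-(f\ge f(x))>t$ outside $H$. By (A.2),

$$\mathrm{AP}(f)\le P_+(H)+\pi^{1-a'}.$$

**The positives are not informative enough.** Call position $l$ of a word *familiar* if its letter occurs at position $l$ of some training positive. For a new positive, the number of familiar positions is binomial with parameters $B$ and $\varphi$. By Hoeffding's inequality it exceeds $\varphi'B$ with probability at most $e^{-2B(\varphi'-\varphi)^2}$.

Given the training data, the letters of a new positive are independent. If $i$ distinct letters have been seen at a position, each unseen letter has conditional probability $(k-i)/(k(N-i))\le1/N$. A word $x$ with at most $\varphi'B$ familiar positions therefore has conditional probability at most $N^{\varphi'B}\sigma(x)$. It follows that

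$$\mathbb E\,P_+(H)\le2tN^{\varphi'B}+e^{-2B(\varphi'-\varphi)^2}=O(\pi^{a'-a\varphi'})+e^{-2B(\varphi'-\varphi)^2}.$$

Let $\pi\to0$ and then $B\to\infty$. □
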